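# Minimax Variance Portfolio with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero variance portfolio can reach the oracle risk when a fixed number of strong factors drives returns and the vector of ones is far enough from the loading space. We determine what any portfolio can guarantee without these conditions. We observe $T$ i.i.d. Gaussian returns on $N$ assets with at most $r\ge1$ factors and arbitrary loadings, where $N/T\to\gamma\in(1,\infty]$, $\log N=o(T)$ and $r/T\to\rho<1$. If the idiosyncratic covariance is a multiple of the identity, the minimax ratio of out-of-sample variance to oracle variance is asymptotically
$$\frac{T}{T-r}\cdot\frac{(1+q)^2}{1+2q},\qquad q=\sqrt{\frac{N-r}{T-r}}.$$
If it is only known to have condition number at most a fixed $\kappa$, the formula with $\kappa q$ in place of $q$ is an upper bound, and it is exact when $\gamma=\infty$. One mixture of ridge portfolios attains these bounds without knowing $r$ or $\kappa$. For $N\gg T$ the minimax ratio has order $\sqrt{N/T}$, whereas every rule with zero in-sample variance has a worst-case ratio of order at least $N/T$.

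**Keywords:** Factor Model, Minimax Lower Bound, Minimum Variance Portfolio, Negative Ridge, Random Matrix Theory

## 1 Introduction

Methods that fit their training data exactly have become serious competitors to classical regularization, first in regression (Hastie et al., 2022) and lately in finance. Chang, Ding, Shi and Zhang (2026), henceforth CDSZ, bring this idea to the minimum variance portfolio (MVP). With $N$ assets and $T<N$ observations, they pick the shortest weight vector that has zero in-sample variance. For $N\gg T$, they prove that this zero variance portfolio (ZVP) reaches the oracle risk once it is adjusted by a consistent estimate of the idiosyncratic covariance.

Three conditions on the factors support that guarantee. Their number $r$ is fixed, their strengths share a common order much larger than $(N/T)^2$, and the vector of ones makes a large enough angle with the loading space. Short windows strain these conditions. With one month of daily data, a market factor and ten industry factors already give $r=T/2$. This paper asks how much of the guarantee can be kept, by any method, when all three conditions are removed.

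### 1.1 MVP with Many Factors

Let the columns of the $N\times T$ matrix $R$ be i.i.d. $N(0,\Sigma)$. A *rule* is a measurable, possibly randomized, map from $R$ to a weight $w$ with $\mathbf 1^\top w=1$. As in CDSZ, its out-of-sample variance and relative variance are
$$\mathbb V(w)=w^\top\Sigma w,\qquad \mathbb{RV}(w)=w^\top\Sigma w\cdot\mathbf 1^\top\Sigma^{-1}\mathbf 1\ \ge 1 .$$
We work with all approximate factor models in the class
$$\mathcal C(r,\kappa)=\{BB^\top+\Omega:\ \operatorname{rank}B\le r,\ \ 0<\lambda_{\max}(\Omega)\le\kappa\,\lambda_{\min}(\Omega)\}.$$
The case $\kappa=1$ means $\Omega=\sigma^2I$. The loadings $B$ are otherwise unrestricted.

Our results concern the quantity
$$M=\frac{T}{T-r}\cdot\frac{(1+q)^2}{1+2q},\qquad q=\kappa\sqrt{\frac{N-r}{T-r}}.\tag{1}$$
Suppose $N/T\to\gamma\in(1,\infty]$, $\log N=o(T)$, $r\ge1$ and $r/T\to\rho<1$. We show that a relative variance of $(1+o_p(1))M$ can be guaranteed over $\mathcal C(r,\kappa)$. If $\kappa=1$ or $\gamma=\infty$, no rule guarantees less. In the regime $N\gg T$ favored by CDSZ,
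$$M\sim\frac{\kappa}{2(1-\rho)^{3/2}}\sqrt{\frac NT}.\tag{2}$$

### 1.2 Mixing Ridge Portfolios

Hold out $\lceil\sqrt T\rceil$ observations and call their sample covariance $S_0$. Let $R_1$ contain the other $T_1$ observations. Put $G=R_1^\top R_1/T_1$ and $\hat x=\lambda_{\min}(G)$. For $\tau>-\hat x$ define the fund
$$p(\tau)=\mathbf 1-T_1^{-1}R_1(G+\tau I)^{-1}R_1^\top\mathbf 1 .$$
Up to scale, $p(0)$ is the ZVP weight and $p(\tau)$ is the ridge weight with penalty $\tau$. With $J=\lceil\log T\rceil$, let $\mathcal L$ be the span of $p(0)$ and the funds with penalties
$$\tau_j=\hat x\Big(\frac jJ\sqrt{T_1/N}-1\Big),\qquad j=1,\dots,J^2 .$$
Our portfolio is
$$\widehat w=\arg\min\{w^\top S_0w:\ w\in\mathcal L,\ \mathbf 1^\top w=1\}.\tag{3}$$
It uses neither $r$ nor $\kappa$. When $N\gg T$, the penalties that matter in the proof are negative.

### 1.3 Contributions and Outline

The main contribution is the exact value (1) when the number of factors is proportional to the sample size. The factors then no longer act one at a time. They can merge with the noise spectrum and deform it, so the worst case must be found among all distributions of factor strengths. We reduce this search to a scalar estimation problem and solve it with Green's formula. A second contribution is a lower bound of order $N/T$ for all zero variance rules, which shows that the angle condition of CDSZ cannot be dropped.

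The closest earlier work keeps $r$ fixed. Yang, McKay and Couillet (2018) optimize the coefficients of the leading sample eigenvectors for realized variance. Donoho and Ghorbani (2018) find minimax orthogonally equivariant shrinkers under condition number loss, which protects all constraint vectors at once. Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) correct the eigenvector bias that harms MVPs under pervasive factors. For a growing number of factors, up to order $T/\log T$, Bing et al. (2021) bound prediction risk in factor regression up to constants. We know of no exact minimax value for $r\asymp T$.

Several ingredients are borrowed. Negative ridge penalties are studied by Kobak, Lomond and Sanchez (2020) and Tsigler and Bartlett (2023). Our resolvent calculations follow the usual leave-one-out method. The conformal map and kernels of Section 2.3 are those of free convolution (Biane, 1997, 1998), constructed by the fixed-point method of Belinschi and Bercovici (2007). The factor $T/(T-r)$ in the lower bound comes from the flat-prior argument for least squares; see Mourtada (2022).

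Section 2 states the results, Section 3 evaluates the bounds, and Section 4 concludes. Appendix A contains all proofs.

## 2 Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\mu|$ for the mass of a measure, and $\mathbb C^+$ for the open upper half-plane. A scalar added to a matrix stands for that multiple of the identity. Constants $c,C$ do not depend on $T$.

### 2.1 Out-of-Sample Variance

**Assumption 1.** The returns are i.i.d. $N(0,\Sigma)$, $\kappa\ge1$ is fixed, and $r\ge1$. As $T\to\infty$,
$$N/T\to\gamma\in(1,\infty],\qquad \log N=o(T),\qquad r/T\to\rho\in[0,1).$$

**Theorem 1.** *Under Assumption 1, the portfolio (3) satisfies, for every $\epsilon>0$,*
$$\sup_{\Sigma\in\mathcal C(r,\kappa)}\mathbb P\{\mathbb{RV}(\widehat w)>(1+\epsilon)M\}\to0 .$$

**Theorem 2.** *Suppose Assumption 1 holds, and $\kappa=1$ or $\gamma=\infty$. For every $\epsilon>0$,*
$$\inf_{w}\ \sup_{\Sigma\in\mathcal C(r,\kappa)}\mathbb P\{\mathbb{RV}(w)>(1-\epsilon)M\}\to1,$$
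*where the infimum is over all rules.*

The least favorable market explains the two parts of (1). It has $r-1$ very strong factors. Each removes one asset and one observation from the problem, and estimating their hedge ratios multiplies the variance by $T/(T-r)$. The last factor has nearly equal betas. The oracle exploits their small differences, which the data reveal only in part. This costs the factor $(1+q)^2/(1+2q)$. Theorem 1 says that no other arrangement of loadings is asymptotically harder.

**Remark 1.** The proof of Theorem 1 allows any deterministic nonzero vector in place of $\mathbf 1$. Given an independent estimate $\widehat\Omega$, we may therefore apply (3) to $\widehat\Omega^{-1/2}R$ and $\widehat\Omega^{-1/2}\mathbf 1$, as CDSZ do for their refined ZVP. If the condition number of $\widehat\Omega^{-1/2}\Omega\widehat\Omega^{-1/2}$ tends to one in probability, the bound holds with $\kappa=1$. The lower bound for $\kappa=1$ uses the known matrix $\Omega=I$. So when $N\gg T$, knowing $\Omega$ improves the minimax value by exactly the factor $\kappa$ in (2). ∎

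### 2.2 Why Not Zero Variance

Call $w$ a *zero variance rule* if $R^\top w=0$ almost surely. Both estimators of CDSZ are of this kind, for any choice of $\widehat\Omega$.

**Theorem 3.** *Under Assumption 1, let*
$$M_0=\frac{T(N+T-2r)}{4(T-r)^2}.$$
*For every $\epsilon>0$,*
$$\inf_{w}\ \sup_{\Sigma\in\mathcal C(r,1)}\mathbb P\{\mathbb{RV}(w)>(1-\epsilon)M_0\}\to1,$$
*where the infimum is over zero variance rules.*

For $r=1$ the example has $\Omega=I$ and betas with cross-sectional mean one and variance $1/T$. When $T\ll N\ll T^2$, it meets all the factor model conditions of CDSZ except the angle condition. Yet the relative variance of ZVP diverges at least like $N/(4T)$, while that of (3) is at most about $\frac12\sqrt{N/T}$.

This protection has no first-order cost where ZVP works. Since $p(0)\in\mathcal L$, equation (A.8) below shows that (3) is asymptotically no worse than the ZVP built from $R_1$.

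### 2.3 Reduction to a Scalar Problem

In this subsection and in Appendices A.1–A.4, we write $T$ for the number of observations used to build $\mathcal L$.

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\Sigma\in\mathcal C(r,\kappa)$. By scale invariance we set
$$\ell_N=b_T:=\sqrt{T/N}\to b\in[0,1).$$
Weyl's inequality gives $\ell_{r+1}\le\kappa b_T$. Passing to a subsequence, we may assume the weak limits
$$\frac1T\sum_{i\le r}\delta_{\ell_i}\to\nu\ \text{ on }[b,\infty],\qquad \frac1T\sum_{i>r}\ell_i^2\,\delta_{\ell_i}\to\mu\ \text{ on }[b,\kappa b].$$
Then $|\nu|=\rho$. Put $m=1-\nu(\{\infty\})>0$ and
$$F(\omega)=\omega+\int\frac{\omega t}{\omega-t}\,\nu(dt)+\int\frac{\mu(dt)}{\omega-t},\qquad D(\omega)=\int\frac{t^2\nu(dt)+\mu(dt)}{|\omega-t|^2},$$
with integrands extended to $t=\infty$ by continuity. Note that
$$\operatorname{Im}F(\omega)=\{1-D(\omega)\}\operatorname{Im}\omega .\tag{4}$$

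**Lemma 1.** *(i) $F$ maps $\{\omega\in\mathbb C^+:D(\omega)<1\}$ conformally onto $\mathbb C^+$. Its inverse $\omega(z)$ satisfies $\operatorname{Im}\omega(z)\ge\operatorname{Im}z$. For each $\varepsilon>0$, $\omega(x+i\varepsilon)/x\to1/m$ as $|x|\to\infty$.*

*(ii) There are $k_0,y_0>0$ such that for $y>y_0$ the equation $F(-k)=-y$ has a unique root $k(y)>k_0$. For each $\ell\ge0$ there is a measure $K_\ell$ of mass $m$ on $[-y_0,\infty)$ with*
$$\int\frac{K_\ell(dx)}{x-z}=\frac1{\ell-\omega(z)},\qquad\int\frac{K_\ell(dx)}{x+y}=\frac1{\ell+k(y)} .\tag{5}$$

The constant $y_0$ may be enlarged freely. Call $\chi(x)=\sum_jc_j/(x+y_j)$ a *ridge function* if the sum is finite and every $y_j>y_0$. Define
$$\Gamma_\chi(\ell)=\int(2\ell\chi-\ell^2\chi^2)\,dK_\ell=m-\int(1-\ell\chi)^2\,dK_\ell .$$
Let $\zeta$ be the unit vector along $\Sigma^{-1/2}\mathbf 1$, written in the eigenbasis of $\Sigma$. Put $d(\ell)=\ell/(1+\ell)$ and $a=\sum_i\zeta_i^2d(\ell_i)$.

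**Proposition 1.** *Under Assumption 1, if $y_0$ is large enough, every fixed ridge function $\chi$ satisfies*
$$\max_{w\in\mathcal L,\ \mathbf 1^\top w=1}\frac1{\mathbb{RV}(w)}\ \ge\ \sum_i\zeta_i^2\,\Gamma_\chi(\ell_i)-o_p(a).$$

The task is therefore to estimate $1/\ell$ by $\chi(x)$ from one draw $x\sim K_\ell/m$, under relative squared error. The kernel $K_\ell$ depends on the factor strengths in a complicated way. The next lemma replaces that dependence by a linear one.

**Lemma 2.** *For $s,\varepsilon>0$, with $\omega=\omega(x+i\varepsilon)$,*
$$\frac1\pi\int_{\mathbb R}\operatorname{Im}\omega\,\Big(\frac1{|\omega-b|^2}-\frac1{s^2}\Big)_+dx\ \ge\ 1-\int\frac{t^2\nu(dt)+\mu(dt)}{\max(s,t-b)^2}-\frac{4\varepsilon}{\pi s}.$$

After a suitable average over $s$, the right side is smallest when all of $\nu$ sits at infinity. This leads to a bound that holds for every distribution of factor strengths.

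**Proposition 2.** *Under Assumption 1, for every $\delta>0$ there are a ridge function $\chi$ and $c>0$ such that, for all large $T$,*
$$\Gamma_\chi(\ell)\ge\frac{1-\delta}{M}+c\,d(\ell)\qquad\text{for all }\ell\ge b_T .$$

## 3 Numerical Illustration

The table evaluates the limits of $M$ and $M_0$ for $\kappa=1$. These are values of the formulas, not simulations.

| $N/T$ | Bound | $r/T=1/4$ | $r/T=1/2$ | $r/T=3/4$ |
|---|---|---|---|---|
| 16 | Minimax value $M$ | 4.09 | 7.11 | 18.68 |
| 16 | Zero variance lower bound $M_0$ | 7.33 | 16.00 | 62.00 |
| 64 | Minimax value $M$ | 7.16 | 12.79 | 34.84 |
| 64 | Zero variance lower bound $M_0$ | 28.67 | 64.00 | 254.00 |

The gap widens with both the number of assets and the number of factors.

## 4 Conclusion

For Gaussian returns with up to $r\approx\rho T$ arbitrary factors, formula (1) is the best asymptotic guarantee when $\kappa=1$ or $N\gg T$. A mixture of ridge portfolios attains it. For $N\gg T$, zero variance rules miss it by a factor of order at least $\sqrt{N/T}$.

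Some questions remain open. For $\kappa>1$ and finite $\gamma$, we only locate the minimax value between $M/\kappa$ and $M$, by applying Theorem 2 with $\kappa=1$. The least favorable market gives very large loadings to $r-1$ factors, so a bound on the loadings might lower the value. Finally, the results are asymptotic and do not quantify the cost of the hold-out sample in very short windows.

## Appendix A

### A.1 Proof of Lemma 1

(i) By dominated convergence, $F(\omega)/\omega\to m$ along the imaginary axis and along the negative axis. Fix $z\in\mathbb C^+$ and let $\Phi(\omega)=z+\omega-F(\omega)$. By (4), $\Phi$ maps $\mathbb C^+$ into $\{\operatorname{Im}\omega\ge\operatorname{Im}z\}$.

Suppose $\Phi$ has no fixed point. By the Denjoy–Wolff theorem, either its iterates tend to a real point, or $\operatorname{Im}\Phi(\omega)\ge\operatorname{Im}\omega$ throughout $\mathbb C^+$. The range of $\Phi$ excludes the first case. The limit $\Phi(iy)/(iy)\to1-m<1$ excludes the second. So a fixed point exists, and it is unique by Schwarz's lemma. Thus $F$ is an analytic bijection between the stated sets, and (4) gives $\operatorname{Im}\omega(z)\ge\operatorname{Im}z$.

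Since $F$ is bounded on compact subsets of $\mathbb C^+$, we have $|\omega(x+i\varepsilon)|\to\infty$ as $|x|\to\infty$. Where $D<1$, Cauchy–Schwarz gives
$$\Big|\int_{(\Lambda,\infty)}\frac{t\,\nu(dt)}{\omega-t}\Big|\le\nu\big((\Lambda,\infty)\big)^{1/2}.$$
Letting $|\omega|\to\infty$ and then $\Lambda\to\infty$ shows that $F(\omega)/\omega\to m$ on this set. This proves (i).

(ii) Choose $k_0$ with $|\mu|/k_0^2\le(1-\rho)/2$. For $k\ge k_0$ we have $F'(-k)=1-D(-k)\ge(1-\rho)/2$. So $k(y)$ exists and is unique for $y>y_0:=|F(-k_0)|+1$.

The local inverse of $F$ at $-k(y)$ preserves the upper half-plane, so it agrees there with $\omega$ by uniqueness. Hence $1/(\ell-\omega(z))$ maps $\mathbb C^+$ into itself and continues across $(-\infty,-y_0)$ with positive values $1/(\ell+k(y))$. Also $y/(\ell+k(y))\to m$. The Stieltjes representation theorem gives (5). ∎

### A.2 Proof of Proposition 1

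In the eigenbasis of $\Sigma$ write $R=\sqrt T\,\Sigma^{1/2}Z$, where $Z$ has independent rows $z_i^\top$ with $z_i\sim N(0,I_T/T)$. Then $G=\sum_i\ell_iz_iz_i^\top$. Define
$$G_0=\sum_{i>r}\ell_iz_iz_i^\top,\qquad c_T=\frac1T\sum_{i>r}\ell_i,$$
$$Q(y)=(G-c_T+y)^{-1},\qquad H(y)=\Sigma-\Sigma ZQ(y)Z^\top\Sigma .$$
The vector $\Sigma^{1/2}p(y-c_T)$ is a positive multiple of $H(y)\zeta$.

Fix $y,y'>y_0$. In this proof a prime marks evaluation at $y'$. Put
$$k=k(y),\qquad h_i=\frac{\ell_ik}{\ell_i+k},\qquad\Delta=\frac{k-k'}{y-y'},$$
where $\Delta$ means $dk/dy$ if $y=y'$. Note that $h_i\le C\,d(\ell_i)$. Subtracting the equations for $k$ and $k'$ gives
$$\frac1\Delta=1-\int\frac{t^2\nu(dt)+\mu(dt)}{(t+k)(t+k')}.\tag{A.1}$$

*Step 1: norm bounds.* Let $Z_1,L_1$ and $Z_2,L_2$ be the blocks of $Z,\Sigma$ with indices $i\le r$ and $i>r$. With probability tending to one,
$$\|G_0-c_T\|\le C_0,\qquad\|L_2Z_2\|\le3\kappa,\qquad c\preceq Z_1Z_1^\top\preceq9,\qquad\max_i\|z_i\|\le2 .$$
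The first bound follows from Bernstein's inequality on a net, since $\operatorname{tr}L_2^2\le\kappa^2T$ and $\|L_2\|\le\kappa$. The next two are the Gaussian singular value bounds, using $\rho<1$. The last uses $\log N=o(T)$. We work on this event and take $y_0\ge C_0+8\kappa+k_0+1$.

For a set $I$ of at most two indices, let $Q_I$ be $Q$ with the terms $i\in I$ deleted from $G$, and put $Y_I=\Sigma_{I^c}Z_{I^c}Q_I$. Write $Y=Y_\emptyset$. We have $Q^{-1}=Z_1^\top L_1Z_1+A$ with $1\preceq A\preceq C$, so
$$L_1Z_1Q=(Z_1Z_1^\top)^{-1}Z_1(1-AQ)$$
is bounded. The same argument applies after deleting $I$. Hence
$$\|Q_I\|\le1,\qquad\|Y_I\|\le C,\tag{A.2}$$
uniformly in $I$ and locally uniformly in $y$.

*Step 2: traces.* We use the theorem of Marchenko and Pastur (1967), in the form given by Silverstein and Bai (1995). Suppose a symmetric matrix $A$ is independent of the $z_i$ and $T^{-1}\operatorname{tr}(A+y)^{-1}\to g_A(y)$. Suppose the $t_i\ge0$ are bounded and $T^{-1}\sum\delta_{t_i}$ tends to a finite measure $\eta$. Then $T^{-1}\operatorname{tr}(A+\sum t_iz_iz_i^\top+y)^{-1}\to g(y)$, where
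$$g(y)=g_A\Big(y+\int\frac{t\,\eta(dt)}{1+tg(y)}\Big).\tag{A.3}$$
This holds for nonreal $y$ and extends by continuity to the real values used here.

First, $T^{-1}\operatorname{tr}(G_0-c_T+y)^{-1}$ has a limit $g_0$ in probability, which satisfies
$$y=\frac1{g_0}+\int\frac{\mu(dt)}{1/g_0+t}.$$
For $b>0$ this is (A.3) with $A=-c_T$. For $b=0$ it says that the spectral law of $G_0-c_T$ tends to the semicircle law of variance $|\mu|$ (Bai and Yin, 1988; Wang and Paul, 2014).

Next cap $\ell_1,\dots,\ell_r$ at $\Lambda$ and apply (A.3) with $A=G_0-c_T$. The result is $F(-1/g)=-y$, with $\nu$ capped in the same way. With $A$ as in Step 1,
$$Q=A^{-1}-A^{-1}Z_1^\top(L_1^{-1}+Z_1A^{-1}Z_1^\top)^{-1}Z_1A^{-1},$$
so the cap changes $Q$ by $O(1/\Lambda)$. Also $1/g\ge y-C_0>k_0$, which selects the root. Letting $\Lambda\to\infty$ gives
$$T^{-1}\operatorname{tr}Q\xrightarrow{p}\frac1k,\qquad T^{-1}\operatorname{tr}QQ'\xrightarrow{p}\frac{\Delta}{kk'}.\tag{A.4}$$
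The second limit follows from the resolvent identity, or from convexity in $y$ when $y=y'$.

*Step 3: entries.* Woodbury's identity gives
$$H_{II}=(\Sigma_I^{-1}+Z_IQ_IZ_I^\top)^{-1},\qquad QZ_I^\top\Sigma_I=Q_IZ_I^\top H_{II},$$
$$(HH')_{II}=H_{II}\,(1+Z_IY_I^\top Y_I'Z_I^\top)\,H'_{II}.$$
The matrices $Q_I$, $Q_IQ_I'$ and $Y_I^\top Y_I'$ are independent of $Z_I$ and bounded by (A.2). Each differs by a matrix of bounded rank from its version with $I=\emptyset$.

Let $W_I$ be any of these three matrices. The Hanson–Wright inequality and a union bound over $N^2=e^{o(T)}$ sets give
$$\max_I\|Z_IW_IZ_I^\top-T^{-1}\operatorname{tr}W_\emptyset\|=o_p(1).$$
With $h_I=\operatorname{diag}(h_i)_{i\in I}$, it follows that $H_{II}=h_I+h_I\,o_p(1)\,h_I$, uniformly in $I$. By (A.4) and (A.1),
$$\frac1T\operatorname{tr}Y^\top Y'=\frac1T\sum_iH_{ii}H'_{ii}\,z_i^\top Q_{\{i\}}Q'_{\{i\}}z_i\xrightarrow{p}\Delta\Big(1-\frac1\Delta\Big)=\Delta-1 .$$
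Therefore $(HH')_{II}=h_I\{\Delta+o_p(1)\}h_I'$, uniformly in $I$.

*Step 4: quadratic forms.* Multiply the rows of $Z$ by independent random signs. This preserves the law of $Z$ and conjugates $H$ and $HH'$ by the diagonal sign matrix. For $W=H$ or $HH'$, the off-diagonal part of the resulting quadratic form in $\zeta$ has conditional mean zero. Its conditional variance is at most $2\sum_{i\ne j}\zeta_i^2\zeta_j^2W_{ij}^2$, which is $o_p(a^2)$ by Step 3. Thus
$$\zeta^\top H\zeta=\sum_i\zeta_i^2h_i+o_p(a),\qquad\zeta^\top HH'\zeta=\Delta\sum_i\zeta_i^2h_ih_i'+o_p(a).$$

By (5) and its divided difference,
$$\frac{h_i}{k}=\int\frac{\ell_i\,dK_{\ell_i}}{x+y},\qquad\frac{\Delta h_ih_i'}{kk'}=\int\frac{\ell_i^2\,dK_{\ell_i}}{(x+y)(x+y')}.$$
So the vector $\xi=\sum_jc_jk(y_j)^{-1}H(y_j)\zeta$ satisfies
$$2\zeta^\top\xi-\|\xi\|^2=\sum_i\zeta_i^2\Gamma_\chi(\ell_i)+o_p(a).\tag{A.5}$$

*Step 5: the grid.* We have $G\succeq G_0$, and the two quadratic forms agree on $\ker Z_1\neq\{0\}$. Hence $|\hat x-c_T|\le C_0$. Moreover $G\succeq b_TZ^\top Z$ and $\gamma>1$, so $c\le\hat xb_T\le C$ with probability tending to one. The points $\tau_j+c_T$ therefore start below $y_0$, have vanishing mesh, and extend to infinity. Each $y_j$ is within $o_p(1)$ of such a point $\hat y_j$.

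The resolvent identity gives $H(\hat y)-H(y)=(\hat y-y)Y(\hat y)Y(y)^\top$. We claim that $\|Y^\top\zeta\|=O_p(\sqrt a)$, locally uniformly in $y$. On the coordinates with $\ell_i\ge1$, use (A.2). On the others, use $\|Q\|\le1$ and
$$\mathbb E\Big\|\sum_{\ell_i<1}\ell_i\zeta_iz_i\Big\|^2\le2a.$$
Hence (A.5) still holds when each $H(y_j)$ is replaced by $H(\hat y_j)$.

After this replacement, $\Sigma^{-1/2}\xi\in\mathcal L$. If the left side of (A.5) is not positive, there is nothing to prove. Otherwise the portfolio proportional to $\Sigma^{-1/2}\xi$ has
$$1/\mathbb{RV}=(\zeta^\top\xi)^2/\|\xi\|^2\ge2\zeta^\top\xi-\|\xi\|^2.\qquad∎$$

### A.3 Proof of Lemma 2

Let $U(\omega)=\operatorname{Im}\omega\,(|\omega-b|^{-2}-s^{-2})_+$ on $\mathbb C^+$. In polar coordinates $\omega=b+ue^{i\theta}$, it is the positive part of the harmonic function $(1/u-u/s^2)\sin\theta$. Its distributional Laplacian is therefore the measure $(2/s)\sin\theta\,d\theta$ on the semicircle $u=s$.

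By conformal invariance, the Laplacian of $U\circ\omega$ is the image under $F$ of the part of this measure where $\operatorname{Im}F>0$. Within $\{\operatorname{Im}z\ge\varepsilon\}$, the function $U\circ\omega$ vanishes outside the compact set $F(\{|\omega-b|\le s,\ \operatorname{Im}\omega\ge\varepsilon\})$.

Thus $\Psi(\varepsilon)=\int U(\omega(x+i\varepsilon))\,dx$ is continuous on $(0,\infty)$ and vanishes for large $\varepsilon$. Its second derivative is the vertical marginal of that Laplacian. Integrating twice,
$$\Psi(\varepsilon)=\int_0^\pi\big(\operatorname{Im}F(b+se^{i\theta})-\varepsilon\big)_+\,\frac2s\sin\theta\,d\theta .$$
Now drop the positive part, insert (4), and use
$$\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{|se^{i\theta}-\lambda|^2}=\frac1{\max(s,\lambda)^2},\qquad\lambda\ge0 .\qquad∎$$

### A.4 Proof of Proposition 2

Fix $\varepsilon>0$ and write $\omega=\omega(x+i\varepsilon)$. Let $P_\varepsilon$ be the Cauchy density of scale $\varepsilon$. For $\alpha\in[0,1]$ define
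$$\phi_\alpha(x)=\frac1{\alpha+|\omega-\alpha|},\qquad\chi_\alpha=P_\varepsilon*\phi_\alpha .$$

*Step 1: a bound free of $\ell$.* Put $u=|\omega-\alpha|$. For $\ell\ge\alpha$, the triangle inequality gives
$$|1-\ell\phi_\alpha|=\frac{|u-(\ell-\alpha)|}{\alpha+u}\le\frac{|\omega-\ell|}{\alpha+u}.$$
By (5), $P_\varepsilon*K_\ell$ has density $\operatorname{Im}\omega/(\pi|\omega-\ell|^2)$. Jensen's inequality then yields
$$\int(1-\ell\chi_\alpha)^2dK_\ell\le\frac1\pi\int\frac{\operatorname{Im}\omega}{(\alpha+u)^2}\,dx .$$
The mass of $K_\alpha$ is $m=\pi^{-1}\int u^{-2}\operatorname{Im}\omega\,dx$. Subtracting, for every $\ell\ge\alpha$,
$$\Gamma_{\chi_\alpha}(\ell)\ge\alpha E(\alpha),\qquad E(\alpha)=\frac1\pi\int\operatorname{Im}\omega\,\frac{2u+\alpha}{u^2(u+\alpha)^2}\,dx .\tag{A.6}$$

*Step 2: the worst distribution of strengths.* Define
$$\psi(s)=\frac{3s^2}{(s+b)^4},\qquad A(s)=\int_s^\infty\psi=\frac{3s^2+3sb+b^2}{(s+b)^3}.$$
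Then $bA(s)\le1$, and direct integration gives
$$\int_0^\infty\Big(\frac1{u^2}-\frac1{s^2}\Big)_+\psi(s)\,ds=\frac{2u+b}{u^2(u+b)^2}.\tag{A.7}$$
Let
$$s_0=\lim b_Tq=\kappa\sqrt{\frac{1-\rho b^2}{1-\rho}}\ \ge1,\qquad A_0=A(s_0).$$
Since $\ell_i\le\kappa b_T$ for $i>r$, we have $|\mu|\le(1-\rho)s_0^2$.

We claim that, for every $t\in[b,\infty]$,
$$\int_{s_0}^\infty\frac{t^2\,\psi(s)\,ds}{\max(s,t-b)^2}\le A_0 .$$
Equality holds at $t=\infty$. For $\lambda=t-b\in[s_0,\infty)$, identity (A.7) with $u=\lambda$ shows that the left side equals
$$\frac{t^2A_0-(2\lambda+b)}{\lambda^2}=A_0-\frac{(2\lambda+b)(1-bA_0)}{\lambda^2}\le A_0 .$$
For $\lambda<s_0$ it is smaller than its value at $\lambda=s_0$. This proves the claim.

Insert (A.7) into $E(b)$, discard the nonnegative contribution of $s<s_0$, and apply Lemma 2. The claim gives
$$E(b)\ge(1-\rho)A_0-\frac{|\mu|}{(s_0+b)^3}-2\varepsilon\ \ge\ (1-\rho)\frac{2s_0+b}{(s_0+b)^2}-2\varepsilon .$$
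The first term on the right is the limit of $1/(b_TM)$. By Fatou's lemma, $\liminf E(b_T)\ge E(b)$.

Given $\eta\in(0,1/2)$, we can therefore fix $\varepsilon$ so small that (A.6) gives
$$\Gamma_{\chi_{b_T}}(\ell)\ge(1-\eta)/M\qquad\text{for all large }T\text{ and all }\ell\ge b_T.$$

*Step 3: approximation by ridge functions.* Put $y_*=y_0+1$. Let $\mathcal X$ be the space of continuous $\chi$ on $[-y_0,\infty)$ for which $x\chi(x)$ has a finite limit at infinity, with norm $\|\chi\|_*=\sup_x(x+y_*)|\chi(x)|$.

Ridge functions are dense in $\mathcal X$. Indeed, differentiation in $y$ puts every $(x+y_*)^{-n}$, $n\ge1$, in their closure, and Weierstrass's theorem applies in the variable $1/(x+y_*)\in[0,1]$. By (5) and its derivative at $y_*$,
$$|\Gamma_\chi(\ell)-\Gamma_{\tilde\chi}(\ell)|\le C\,\|\chi-\tilde\chi\|_*\,d(\ell)$$
for all $\ell>0$ and all $\chi,\tilde\chi$ in a bounded subset of $\mathcal X$.

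Lemma 1(i) gives $|\omega|\asymp1+|x|$, with constants depending on $\varepsilon$. Hence, uniformly in $\alpha$ and $\tilde\alpha$,
$$\phi_\alpha\asymp\frac1{1+|x|},\qquad|x|\phi_\alpha(x)\to m,\qquad|\phi_\alpha-\phi_{\tilde\alpha}|\le\frac{C|\alpha-\tilde\alpha|}{1+|x|}.$$
Convolution with $P_\varepsilon$ preserves these three properties. For large $x$, the part of the convolution integral from $|x'|\le x/2$ is $O(x^{-2}\log x)$, and dominated convergence handles the rest. Consequently $\chi_{b_T}\to\chi_b$ in $\mathcal X$, and (5) gives $\ell\int\chi_{b_T}dK_\ell\ge c\,d(\ell)$.

For $\ell\ge b_T$ we obtain
$$\Gamma_{(1-\eta)\chi_{b_T}}(\ell)=(1-\eta)^2\Gamma_{\chi_{b_T}}(\ell)+2\eta(1-\eta)\,\ell\!\int\chi_{b_T}dK_\ell\ \ge\ \frac{(1-\eta)^3}M+c\eta\,d(\ell).$$
A fixed ridge function close enough to $(1-\eta)\chi_b$ loses at most half of the last term for large $T$. Choosing $\eta$ with $(1-\eta)^3\ge1-\delta$ completes the proof. ∎

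### A.5 Proof of Theorem 1

Given $R_1$, the space $\mathcal L$ is fixed and has dimension at most $J^2+1=o(\sqrt T)$. The Gaussian singular value bounds give $w^\top S_0w=\{1+o_p(1)\}\mathbb V(w)$, uniformly on $\mathcal L$. Hence
$$\mathbb{RV}(\widehat w)=\{1+o_p(1)\}\min_{w\in\mathcal L,\ \mathbf 1^\top w=1}\mathbb{RV}(w).\tag{A.8}$$

Replacing $T$ by $T_1$ preserves Assumption 1 and changes $M$ by a factor $1+o(1)$. Take any sequence $\Sigma\in\mathcal C(r,\kappa)$. Each subsequence has a further subsequence along which $\nu$ and $\mu$ exist. Along it, Propositions 1 and 2 and $\sum_i\zeta_i^2=1$ give
$$\max_{w\in\mathcal L,\ \mathbf 1^\top w=1}\frac1{\mathbb{RV}(w)}\ge\frac{1-\delta}M+ca-o_p(a).$$
The right side is at least $(1-\delta)/M$ with probability tending to one. Since $\delta$ and the sequence are arbitrary, the theorem follows. ∎

### A.6 Proof of Theorems 2 and 3

We put a prior on $\Sigma$ and prove the bounds in probability under that prior, for an arbitrary sequence of rules. This suffices, because a supremum is at least an average.

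Set $r'=r-1$, $n=N-r'$ and $T'=T-r'$. Let $v$ be uniform on the unit sphere of $\mathbf 1^\perp\subset\mathbb R^n$. The *core market* has covariance
$$\Sigma_v=\beta\beta^\top+\Omega_v,\qquad\beta=\mathbf 1+\sqrt\lambda\,v,\qquad\Omega_v=I-(1-1/\kappa)vv^\top .$$
For Theorem 2 take $\lambda=\sqrt{n/T'}$. For Theorem 3 take $\kappa=1$ and $\lambda=n/T'$.

A weight $w=\mathbf 1/n+x$ with $x\perp\mathbf 1$ has variance
$$\mathbb V(w)=\frac1n+x^\top\Omega_vx+(1+\sqrt\lambda\,v^\top x)^2 .\tag{A.9}$$
The core oracle variance is therefore
$$V^*=\frac1n+\frac1{1+\kappa\lambda}\sim\frac1{1+\kappa\lambda}.$$
In Steps 1 and 2, the rule sees $T'$ core observations $\tilde R$. We also give it their factor realizations $f\in\mathbb R^{T'}$.

*Step 1: arbitrary rules in the core market.* Let $\varrho$ be the squared cosine between $x$ and $v$, with $\varrho=0$ if $x=0$. Minimizing (A.9) over multiples of $x$ gives
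$$\frac1{\mathbb V(w)}\le1+\frac{\lambda\varrho}{1-(1-1/\kappa)\varrho}.\tag{A.10}$$

We bound $\varrho$ by a change of measure. Put $p=n-1$ and $\theta=\lambda T'/p\sim1/\lambda$. Given $f$, the row $\mathbf 1^\top\tilde R$ is independent of $v$ and of the projection of $\tilde R$ on $\mathbf 1^\perp$. Rotate time so that $f$ points along the first date. The columns of that projection are then
$$\sqrt\lambda\,\|f\|v+e_1,\ e_2,\ \dots,\ e_{T'},$$
where the $e_t$ are independent $N(0,\Omega_v)$ on $\mathbf 1^\perp$.

Under the reference law $\mathbb P_0$, let these columns be independent of each other and of $v$, with the first $N(0,(1+\theta)I)$ and the others $N(0,I)$. The log-likelihood ratio is
$$\frac p2\log(1+\theta)+\frac{\lambda\|f\|^2+2\sqrt\lambda\|f\|v^\top e_1-\theta\|e_1\|^2}{2(1+\theta)}+\frac{T'}2\log\kappa-\frac{\kappa-1}2\sum_t(v^\top e_t)^2 .$$
The first term has order $\lambda T'\to\infty$. Under the true law the second is $o_p(\lambda T')$. The third is $o(\lambda T')$, because $\kappa=1$ or $\lambda\to\infty$. The fourth is nonpositive. So the likelihood ratio is at most $(1+\theta)^{(1+\epsilon)p/2}$ with probability tending to one.

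Under $\mathbb P_0$, the vector $v$ is independent of $x$. Unless $x=0$, $\varrho$ has the $\mathrm{Beta}(\frac12,\frac{p-1}2)$ law, which is stochastically smaller than $\mathrm{Beta}(1,\frac{p-1}2)$. Hence $\mathbb P_0(1-\varrho\le u)\le u^{(p-1)/2}$, and
$$\mathbb P\{1-\varrho\le(1+\theta)^{-1-2\epsilon}\}\le o(1)+(1+\theta)^{(1+\epsilon)p/2-(1+2\epsilon)(p-1)/2}\to0 .$$
By Bernoulli's inequality, $\varrho\le\{1+o_p(1)\}\theta/(1+\theta)=\{1+o_p(1)\}/(1+\lambda)$.

Insert this in (A.10). Up to a factor $1-o_p(1)$, the relative variance is at least $(1+\lambda)^2/(1+2\lambda)$ if $\kappa=1$, and at least $\kappa\lambda/2$ if $\lambda\to\infty$. In both cases
$$\frac{\mathbb V(w)}{V^*}\ge\{1-o_p(1)\}\frac{(1+q)^2}{1+2q}.\tag{A.11}$$

*Step 2: small in-sample variance in the core market.* Now $\kappa=1$ and $\lambda=n/T'$. Let $\hat\beta=\tilde Rf/\|f\|^2$, and let $\xi$ be its projection on $\mathbf 1^\perp$. Write $\sqrt\lambda v=\alpha\xi+\eta$ with $\eta\perp\xi$. We have
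$$\sqrt\lambda\,v^\top\xi=\lambda\{1+o_p(1)\},\qquad\|\xi\|^2=2\lambda\{1+o_p(1)\},$$
so $\alpha\xrightarrow{p}1/2$.

The posterior density of $v$ depends on $v$ only through $v^\top\xi$. Given the data, the direction of $\eta$ is therefore uniform in $\{\mathbf 1,\xi\}^\perp$. Since $\|\eta\|^2\le\lambda=o(n)$, we get $\eta^\top w=o_p(\|w\|)$. Also $\hat\beta^\top w=1+o_p(1)+\xi^\top w$. Thus
$$\beta^\top w=\tfrac12+o_p(1)+\alpha\hat\beta^\top w+o_p(\|w\|).$$
Both $|\beta^\top w|$ and $\|w\|$ are at most $\mathbb V(w)^{1/2}$, and $|\hat\beta^\top w|\le\|\tilde R^\top w\|/\|f\|$. Hence every rule satisfies
$$\mathbb V(w)^{1/2}+\|\tilde R^\top w\|/\sqrt{T'}\ \ge\ \tfrac12-o_p(1).\tag{A.12}$$

*Step 3: adding $r'$ strong factors.* If $r'=0$, Steps 1 and 2 prove both theorems. Otherwise let the return vector at date $t$ be
$$\begin{pmatrix}Lg_t+e_t\\ \Theta g_t+\tilde r_t\end{pmatrix},\qquad g_t,e_t\sim N(0,I_{r'}),\quad\tilde r_t\sim N(0,\Sigma_v),$$
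with all terms independent given $v$. The $n\times r'$ matrix $\Theta$ has i.i.d. $N(0,s^2)$ entries under the prior. The scalars $s$ and $L$ are chosen below. This market lies in $\mathcal C(r,\kappa)$. A weight $w=(w_1,w_2)$ has
$$\mathbb V(w)=\|h\|^2+\|w_1\|^2+V_2,\qquad h=Lw_1+\Theta^\top w_2,\quad V_2=w_2^\top\Sigma_vw_2 .$$

Reveal all $g_t$ and $e_t$. Rotate time so that $(g_1,\dots,g_T)=(W,0)$ with $W$ square. The second block of returns becomes $(\widehat\Theta W,\tilde R)$, where
$$\widehat\Theta=\Theta+\tilde R_0W^{-1}.$$
Here $\tilde R_0$ and $\tilde R$ hold $r'$ and $T'$ independent core observations.

Fix $N,T$ and let $s\to\infty$. A fixed shift changes the law of $\Theta$ by a vanishing amount in total variation. So the joint law approaches, in total variation, the law under which $\widehat\Theta$ has the prior distribution and is independent of $v$, $\tilde R_0$, $\tilde R$ and all $g_t,e_t$, with $\Theta=\widehat\Theta-\tilde R_0W^{-1}$. Choose $s$ to make the distance at most $1/T$, and work under the latter law. Two things follow.

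First, $w_2/\mathbf 1^\top w_2$ is a randomized core rule based on $\tilde R$, so Steps 1 and 2 apply to it. We set it to $\mathbf 1/n$ if the denominator vanishes.

Second, given $v$, the data and $w$, we have $\tilde R_0^\top w_2\sim N(0,V_2I)$. The vector $h$ is a known vector minus $W^{-\top}\tilde R_0^\top w_2$. By Anderson's inequality, $\|h\|^2/V_2$ is stochastically at least $\|W^{-\top}z\|^2$, with $z$ standard normal. The latter has the law of a ratio $\chi^2_{r'}/\chi^2_{T-r'+1}$ of independent variables, and tends to $\rho/(1-\rho)$. Hence
$$\mathbb V(w)\ge\frac{1-o_p(1)}{1-\rho}\,V_2 .\tag{A.13}$$

Finally choose $L$ so large that $(1+\sqrt\kappa\|\Theta\|)/L\le N^{-3}$ with probability tending to one. Then $\|w_1\|\le N^{-3}\mathbb V(w)^{1/2}$. Take the core oracle as $w_2$, put $w_1=-\Theta^\top w_2/L$ and renormalize. This shows that the full oracle variance is at most $\{1+o(1)\}V^*\le3$.

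If $\mathbb V(w)\ge N^2$, then $\mathbb{RV}(w)$ exceeds both $M$ and $M_0$ for large $T$. Otherwise $\|w_1\|\le N^{-2}$, and so $\mathbf 1^\top w_2=1+o(1)$. In that case (A.11) and (A.13) prove Theorem 2.

For a zero variance rule in the same case, the last $T'$ rotated dates give
$$\|\tilde R^\top w_2\|\le\|(e_1,\dots,e_T)\|\,\|w_1\|=o_p(1).$$
By (A.12), $V_2\ge\frac14-o_p(1)$. With (A.13) and $V^*\sim1/(1+n/T')$, we conclude that
$$\mathbb{RV}(w)\ge\{1-o_p(1)\}\frac{1+n/T'}{4(1-\rho)}=\{1-o_p(1)\}M_0 .$$
This proves Theorem 3. ∎
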